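\documentclass[10pt,onecolumn,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\poly}{\mathrm{poly}(n)}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Bin}{\mathrm{Bin}}

\begin{document}
\title{Motion Helps: Worst-Case Non-Adaptive 20 Questions Search for Slow Targets with Distinct Speeds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether motion can make several targets easier to locate, and show that it can. We use the non-adaptive twenty questions model of Sun \emph{et al.} (2025), which has deterministic OR queries and a worst-case joint prior, and we assume that smaller queries are no noisier than larger ones. Let $C_a$ be the capacity of the channel for queries of size $a$. Suppose that $k$ targets have known velocities that are distinct up to sign changes of coordinates and tend to zero as the number of queries grows. However small the velocities are, the resolution decay rate, summed over targets and coordinates, lies between $C_{1/k}/e$ and $C_0$. For query-independent channels, its ratio to capacity tends to one, uniformly in $k$, as the capacity tends to zero. For stationary targets the same rate is only $O((\log k)/k)$. Distinct speeds thus reduce the number of queries from nearly quadratic to linear in $k$, and the stated equivalence of known-velocity search and stationary search fails. The linear order persists for unknown, vanishing velocities whose speeds are separated by a fixed fraction of the maximal speed.
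\end{abstract}

\section{Introduction}

In twenty questions estimation, which goes back to R\'enyi~\cite{renyi} and Ulam~\cite{ulam}, a target is located from unreliable yes/no answers. Kaspi, Shayevitz and Javidi~\cite{kaspi} studied one target under noise that depends on the query size. They found that a known velocity costs nothing, while an unknown velocity at least halves the non-adaptive rate. Zhou and Hero~\cite{zh} gave second-order bounds for one moving target, and Zhou, Bai and Hero~\cite{zbh} treated several stationary targets. Sun \emph{et al.}~\cite{sun} combined the two settings. They concluded that $k$ targets with known velocities are exactly as hard to locate as $k$ stationary targets, and twice as hard if the velocities are unknown. In all of this work, motion is at best harmless.

In this paper, we ask whether motion can be useful. We keep the definition of~\cite{sun}, under which one fixed sequence of queries must serve every joint distribution of the targets. For stationary targets, this requirement leads to the superimposed codes of Kautz and Singleton~\cite{ks}, whose length is at least of order $k^2/\log k$ per bit of resolution~\cite{dr,furedi}. We prove that order $k$ suffices for slow targets with known, distinct speeds, even if no target moves as far as the resolution during the whole search. The reason is that a finely striped query sees each target blink at a frequency set by its speed, and no choice of initial locations can keep two different frequencies in step.

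Our main result turns any worst-case code for $r$ stationary targets into a query procedure for $k\ge r$ such moving targets (Theorem~\ref{th:red}). For query-independent noise, the resulting rate is within a factor $e$ of capacity for every $k$, and the factor tends to one as the capacity tends to zero (Theorem~\ref{th:rate}). We also bound the loss caused by targets that share a velocity (Theorem~\ref{th:conv}). This bound shows that~\cite[Theorems 4 and 5]{sun} do not hold for large $k$ under the definitions given there. Finally, we obtain the linear order for unknown but separated speeds (Theorem~\ref{th:unk}). To our knowledge, a gain from motion has not been shown before in this model.

Several ingredients come from earlier work. That maximal and average error can give different multiple access capacities is due to Dueck~\cite{dueck}. The factor $(1-1/k)^{k-1}$ in our bound is the throughput of the collision channel of Massey and Mathys~\cite{mm}, and decoding up to $r$ users in a slot follows~\cite{zlsw,op}. Learning a schedule first and then reading data through it resembles bit-mixing coding~\cite{bmc}. These schemes assign schedules to identified users or draw them at random. Here, one deterministic function of location must schedule all targets, wherever they start, and must read a constant label from a target whose location keeps changing. We obtain the schedule from Diophantine approximation, and the labels from minimum-rank sampling~\cite{broder} and the Lov\'asz local lemma.

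\section{Problem Formulation}

\subsection*{Notation}

We write $[n]=\{1,\ldots,n\}$ and $[0:n]=\{0,\ldots,n\}$. The maximum norm is $\|\cdot\|$, logarithms are natural, $\KL$ is relative entropy, and $\Bin(k,a)$ is a binomial random variable. The number of targets $k$, the dimension $d$, the error level $\varepsilon\in(0,1)$ and the channel are fixed while the number of queries $n$ tends to infinity. The velocities and their bound $v_+\le1$ may depend on $n$. A quantity is \emph{bounded} if it has a bound independent of $n$ and of the velocities, and $\poly$ stands for $n^c$ with $c$ bounded.

\subsection{System Model}

Target $t\in[k]$ starts at $\bs_t\in[0,1]^d$, has velocity $\bv_t\in[-v_+,v_+]^d$, and is reflected at the boundary. As in~\cite{sun}, its location $l(\bs_t,\bv_t,i)$ at time $i$ is given in each coordinate by
\begin{align}
l(s,v,i):=\mathrm{dist}(s+iv,2\bbZ).
\end{align}
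The $k$ pairs $(\bs_t,\bv_t)$ form a \emph{configuration}. The \emph{speed} of a target is the vector of absolute values of the coordinates of its velocity. Its \emph{heading} at a given time is the right derivative of its location, with time regarded as continuous. Reflections change only the signs in a heading, so targets with different speeds have different headings at all times.

The noiseless response $Z_i$ to a measurable query $\calA_i\subseteq[0,1]^d$ is $1$ if some target lies in $\calA_i$ at time $i$, and $0$ otherwise.

\subsection{Query-Dependent Channel}

The questioner observes $Y_i\sim W_a(\cdot|Z_i)$, where $a$ is the Lebesgue measure, or \emph{size}, of $\calA_i$. The noise is independent over time. Let $C_a$ be the Shannon capacity of $W_a$. We assume throughout that $W_{a'}$ is a degraded version of $W_a$ whenever $a'>a$. This covers every query-independent channel, including the noiseless one. It also covers the binary symmetric and Gaussian channels of~\cite{sun} when the crossover probability (at most $1/2$) or the variance is nondecreasing in the size.

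\subsection{Definition of Query Procedure}

The following is equivalent to~\cite[Definitions 3 and 4]{sun}.

\begin{definition}\label{def:proc}
An $(n,k,d,\delta,\varepsilon)$ procedure consists of fixed queries $\calA_1,\ldots,\calA_n$ and a decoder that maps $Y^n$ to $k$ estimates, with error probability at most $\varepsilon$ under every joint density of the unknown parameters.
\begin{itemize}
\item With \emph{known velocities}, the estimates are initial locations. An error occurs if some $\bs_t$ is farther than $\delta$ from every estimate.
\item With \emph{unknown velocities}, the estimates are pairs of an initial location and a velocity. An error occurs if, for some target, no estimated trajectory stays within $\delta$ of it throughout $[0:n]$.
\end{itemize}
\end{definition}

Since $l$ is $1$-Lipschitz in $s$, the first criterion also controls the whole trajectory. Requiring error at most $\varepsilon$ under every density is the same as requiring it for almost every configuration. Let $\delta^*$ be the infimum of the achievable $\delta$, and define the rates
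\begin{align}
\underline R:=\liminf_{n\to\infty}\frac{-dk\log\delta^*}{n},\qquad
\overline R:=\limsup_{n\to\infty}\frac{-dk\log\delta^*}{n}.
\end{align}
A rate $R$ means that about $dk\log(1/\delta)/R$ queries are needed.

\section{Main Results}

\subsection{Preliminary Definitions}

An \emph{$(L,r,\eta)$ code} for a binary-input channel $W$ is an indexed family of binary words of length $L$, together with a decoder for each $j\in[r]$. For every set of $j$ indices, if the OR of their words is sent through $W$, the $j$-th decoder must return that set with probability at least $1-\eta$. Let $\sigma_r(W)$ be the supremum of all $\sigma$ such that, for every $\eta>0$ and all large $L$, there is an $(L,r,\eta)$ code with at least $e^{\sigma L}$ words. This is a worst-case rate per target for at most $r$ stationary targets. By the channel coding theorem, $\sigma_1(W)$ is the capacity of $W$.

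\subsection{Targets with Distinct Speeds}

\begin{theorem}\label{th:red}
Suppose that the velocities are known, the speeds are pairwise distinct, and $v_+\to0$. Then, for every $r\in[k]$ and $a\in(0,1]$,
\begin{align}
\underline R\ge ka\,\Pr\{\Bin(k-1,a)<r\}\,\sigma_r(W_a).
\end{align}
Every smaller rate is attained with error probability tending to zero uniformly over all initial locations.
\end{theorem}

The proof is in Section~\ref{sec:red}. No lower bound on the differences between speeds is required. For example, $v_t=t\,2^{-2^n}$ is allowed when $d=1$. The queries are finite unions of boxes, but they have features as fine as these differences.

\begin{theorem}\label{th:rate}
Under the assumptions of Theorem~\ref{th:red},
\begin{align}
\frac{C_{1/k}}{e}\le\Big(1-\frac1k\Big)^{k-1}C_{1/k}\le\underline R\le\overline R\le C_0. \label{eq:e}
\end{align}
If the channel is query-independent with capacity $C$, then also, for every $k$,
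\begin{align}
\underline R\ge\big(1-23\,C^{1/14}\big)C. \label{eq:low}
\end{align}
For a query-dependent channel with $C_a\to C_0$ as $a\to0$, the bound \eqref{eq:low} holds with $C=C_0$ in the limit $k\to\infty$.
\end{theorem}

The proof is in Section~\ref{sec:rate}. With noiseless answers, \eqref{eq:e} says that $(e+o(1))dk\log_2(1/\delta)$ queries locate all targets with no error at all. The constants in \eqref{eq:low} are not optimized. Its content is that the worst-case rate approaches the full capacity, uniformly in $k$, as the channel becomes very noisy.

\subsection{Targets That Share a Velocity}

\begin{theorem}\label{th:conv}
Let $k\ge2$ and $D:=\lfloor1/(1-\varepsilon)\rfloor+1$. Suppose that the velocities are known, that $m$ of them are equal, and that either $m=k$ or $nv_+\to0$. Then
\begin{align}
\overline R\le\frac{16D\log k}{m}. \label{eq:conv}
\end{align}
For unknown velocities and any $v_+>0$, the same bound holds with $m=k$.
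\end{theorem}

The proof is in Section~\ref{sec:conv}. The case $m=k$ adapts the classical bound for cover-free families~\cite{dr,furedi} to Definition~\ref{def:proc}. For $m<k$, we use the remaining targets as jammers. Consequently, when $nv_+\to0$, the rate tends to zero with $k$ as soon as $m/\log k\to\infty$.

Theorems~\ref{th:rate} and~\ref{th:conv} answer our question. For a fixed query-independent channel of capacity $C>0$, setting stationary targets in slow motion with distinct speeds multiplies the rate by at least a constant times $k/\log k$.

For such a channel and $v_+\to0$,~\cite[Theorems 5 and 4]{sun} state the rates $C$ and $C/2$ for known and unknown velocities, respectively. Both conflict with \eqref{eq:conv} when $m=k$ is large. The argument in~\cite{sun} bounds the error of a fixed configuration on average over random queries. An argument of this kind can supply good queries for each prior separately, but it does not supply one sequence for all priors. Theorem~\ref{th:conv} makes no claim about randomized queries, or about the independent and identically distributed targets of~\cite{zbh}.

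\section{Extension to Unknown Velocities}

If a smaller constant is acceptable, the velocities need not be known. Call a configuration \emph{$(\theta,m)$-spread} if every closed ball of radius $\theta v_+$ contains the speeds of at most $m$ targets.

\begin{theorem}\label{th:unk}
Fix $\theta>0$ and $m\in[k]$, and let $0<v_+\to0$. In the model with unknown velocities, there are queries and decoders with
\begin{align}
\lim_{n\to\infty}\frac{-dk\log\delta}{n}=\frac{C_{1/k}}{1400\,m^2}
\end{align}
whose error probability tends to zero uniformly over all $(\theta,m)$-spread configurations.
\end{theorem}

The proof is in the Appendix. Speeds that differ pairwise by more than $2\theta v_+$ give $m=1$, and the rate does not depend on $\theta$. For a fixed channel of positive capacity that does not depend on the query, the rate exceeds that of stationary targets by an unbounded factor whenever $m=o(\sqrt{k/\log k})$.

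\section{Proof of the Reduction (Theorem~\ref{th:red})}\label{sec:red}

We divide time into blocks. In each block, a point of the cube receives a \emph{tag} and a \emph{label}, both of which usually stay constant along a trajectory. Tags separate different speeds and decide which targets are queried. Labels carry the location information. One \emph{pilot} query per block lets the decoder learn the tags.

\subsection{Auxiliary Results}

For a binary-input channel of capacity $C$, let $w_0,w_1$ be its output densities. Put $w_\pi:=\pi w_1+(1-\pi)w_0$ and $\Delta:=\int(w_1-w_0)^2/(w_0+w_1)$. Then
\begin{align}
\frac{\Delta}{4}\le C\le\frac{\Delta}{2}\le2\Big(1-\int\sqrt{w_0w_1}\Big). \label{eq:delta}
\end{align}
The first inequality is Pinsker's inequality applied to the posterior of a uniform input. The second follows from $C\le\max_z\KL(w_z\|w_{1/2})$ and $\KL\le\chi^2$. The third follows from $(\sqrt{w_0}+\sqrt{w_1})^2\le2(w_0+w_1)$.

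Suppose that two noiseless response vectors differ at $N$ queries of size at most $a$, and that one of them is the true vector. By \eqref{eq:delta} and the Bhattacharyya bound, the other has at least as large a likelihood with probability at most
\begin{align}
\exp(-NC_a/2). \label{eq:bhat}
\end{align}

For a positive integer $M$, the \emph{cell} of a point $\bx$ is $\bc(\bx):=\lfloor M\bx\rfloor\in\bbZ^d$. A \emph{phase map} of modulus $P$ is a function
\begin{align}
\bx\mapsto\lfloor PKx_j\rfloor\bmod P,
\end{align}
with real frequency $K>0$ and coordinate $j\in[d]$.

\begin{lemma}\label{lem:count}
Consider the sequences observed along trajectories at times $1,\ldots,n$.
\begin{enumerate}
\item[(a)] Over all $(\bs,\bv)$, a phase map of modulus $P\le\poly$ produces $\poly$ sequences, whatever its frequency.
\item[(b)] Over all $(\bs,\bv)$, there are at most $\poly M^{2d}$ sequences of cells.
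\item[(c)] For fixed $\bv$, only $\poly$ sequences of cells visit a given cell at a given time.
\end{enumerate}
\end{lemma}

\begin{proof}
It suffices to treat one coordinate. Recall that $N$ lines cut the plane into $O(N^2)$ faces of all dimensions. The lines $s+iv\in\bbZ$, $i\in[n]$, cut $[0,1]\times[-1,1]$ into $\poly$ faces. On each face, $l(s,v,i)=\pm(s+iv)+c_i$ with fixed signs and constants. There the phase sequence depends only on the fractional parts of $Ks$ and $Kv$, and it is constant on the faces of an arrangement of $O(Pn^2)$ lines in that unit square. This proves (a). For (b), use the $O(Mn^2)$ lines $M(s+iv)\in\bbZ$. For (c), the admissible $s$ form at most two intervals of length at most $1/M$. As $s$ crosses such an interval, each of the $n$ cell indices changes $O(1)$ times.
\end{proof}

\begin{lemma}\label{lem:drift}
Let $v_+\to0$, and fix $Q\ge2$ and $\beta_0>0$. Observe two trajectories at $B$ times in $[n]$ with common spacing $h$. Write $\bx,\bx'$ for their locations and $\bu,\bu'$ for their headings. Uniformly over the trajectories, $K$ and $j$, at most $3B/Q+o(n)$ of these times satisfy both
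\begin{align}
\beta_0\le hK|u_j-u_j'|\le\frac1Q\quad\text{and}\quad\mathrm{dist}\big(K(x_j-x_j'),\bbZ\big)\le\frac1Q.
\end{align}
\end{lemma}

\begin{proof}
The headings are constant on each of $O(1+nv_+)=o(n)$ time intervals. Consider one on which the first condition holds and which contains $T$ observations. On it, $K(x_j-x_j')$ is an arithmetic progression whose step has magnitude $\beta\in[\beta_0,1/Q]$. It comes within $1/Q$ of at most $T\beta+2$ integers, each for at most $2/(Q\beta)+1\le3/(Q\beta)$ terms. The interval therefore contributes at most $3T/Q+6/(Q\beta_0)$ times.
\end{proof}

\subsection{Tags}

We may assume $\sigma_r(W_a)>0$, so that $C_a>0$. Fix $0<\sigma<\sigma_r(W_a)$ and $0<q<a$. For a small $\eta>0$, put
\begin{align}
\mu:=q\Pr\{\Bin(k-1,q)<r\},\qquad \nu:=\mu-\sqrt\eta>0.
\end{align}
After $\eta$, we choose large integers $Q$, $L$ and $n$, in that order. Constants in $O(\eta)$ depend only on $k$. There are $B:=\lfloor n/(L+1)\rfloor$ blocks, each consisting of a pilot time followed by $L$ data times. Leftover queries are ignored. For the rest of this section, every trajectory has one of the velocities $\bv_1,\ldots,\bv_k$.

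\begin{lemma}\label{lem:tag}
Let $F:=4^dk^2+1$. There is a tuple $\phi$ of at most $F$ phase maps of modulus $Q^2$ and, for each block $b$, a tag map $\tau_b$ and a set of active tags, with the following properties. Each $\tau_b$ is a function of $\phi$ with values in a set $\calT$ of size at most $Q^F$. Call a point active if its tag is active.
\begin{enumerate}
\item[(a)] Every level set of $\phi$ has size at most $a$.
\item[(b)] Any two trajectories have different headings and equal values of $\phi$ at no more than $\eta B$ pilot times.
\item[(c)] For every configuration, all but $O(\eta)B$ blocks are \emph{regular}: the active region has size at most $a$, and the tags of the $k$ targets are distinct and constant throughout the block.
\item[(d)] For every configuration and every $t$, at least $(\mu-O(\eta))B$ blocks are \emph{open for $t$}: at the pilot time, target $t$ is active and at most $r$ targets are active.
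\end{enumerate}
\end{lemma}

\begin{proof}
Let $\calU$ be the set of possible headings, so $|\calU|\le2^dk$, and let $A:=Q^2(L+1)$. For each pair $\bu\ne\bu'$ in $\calU$, choose $j$ with $u_j\ne u_j'$ and put $K_0:=A^{-2^dk-1}/|u_j-u_j'|$. Dirichlet's simultaneous approximation theorem gives an integer $1\le g\le A^{2^dk}$ such that $K:=gK_0$ satisfies
\begin{align}
\mathrm{dist}(Ku_j'',\bbZ)\le1/A\quad\text{for all }\bu''\in\calU. \label{eq:slow}
\end{align}
The range of $g$ also gives
\begin{align}
A^{-2^dk-1}\le K|u_j-u_j'|\le1/A. \label{eq:sep}
\end{align}
Include the phase map with this $K$ and $j$ in $\phi$. Include also the map with $K=j=1$. It satisfies \eqref{eq:slow} for large $n$, and it gives (a) when $Q^{-2}\le a$.

Call two values of $\phi$ \emph{close} if all their components differ cyclically by less than $Q$. Closeness implies $\mathrm{dist}(K(x_j-x_j'),\bbZ)\le1/Q$ for every component. By \eqref{eq:sep} and Lemma~\ref{lem:drift}, two trajectories have different headings and close values at no more than $F(3B/Q+o(n))\le\eta B$ pilot times. This proves (b).

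Independently for each block, choose $\omega_b$ uniformly modulo $Q^2$, and define componentwise
\begin{align}
\tau_b(\bx):=\Big\lfloor\frac{(\phi(\bx)+\omega_b)\bmod Q^2}{Q}\Big\rfloor .
\end{align}
Make each tag active independently with probability $q$. Each tag occupies size at most $1/Q$, so the size of the active region has mean $q$ and variance at most $1/(4Q)$. For large $Q$, it exceeds $a$ with probability at most $\eta$.

All but $o(n)$ blocks are free of reflections of the targets. In such a block, \eqref{eq:slow} and $L/A<Q^{-2}$ show that each component of $\phi$ along a target stays cyclically within $1$ of its pilot value. The tags are then constant unless, for some target, a component of $\phi+\omega_b$ at the pilot time is $0$ or $-1$ modulo $Q$. This event has probability at most $2kF/Q\le\eta$.

Since the speeds are distinct, in all but $k^2\eta B$ blocks no two targets have close pilot values. In those blocks the pilot tags are distinct for every $\omega_b$, and the block is open for $t$ with probability exactly $\mu$.

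The random events above are independent across blocks, and they depend on the configuration only through its $k$ sequences of values of $\phi$. By Lemma~\ref{lem:count}(a), there are $\poly$ possibilities for these. Hoeffding's inequality with deviation $\eta B$ and a union bound give one choice that satisfies (c) and (d) for all configurations. None of the conditions on $Q$ involves $L$.
\end{proof}

\subsection{Labels}

Set
\begin{align}
J:=\lfloor e^{\sigma L}/Q^F\rfloor,\qquad M:=\big\lfloor(J^\nu/e)^{B/d}\big\rfloor. \label{eq:M}
\end{align}
A union bound over all pairs of trajectories would lose half of the rate, and trajectories cannot be expurgated. We use the following form of the local lemma instead~\cite[Ch.~5]{as}. Let finitely many events be determined by independent variables. Suppose that, for each event, the probabilities of all events sharing a variable with it, itself included, sum to at most $1/4$. Then with positive probability none of the events occurs.

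\begin{lemma}\label{lem:label}
There are a set $\calG\subset\bbZ^d$ of bounded cardinality and label maps $\Lambda_b:\bbZ^d\to[J]$, $b\in[B]$, such that:
\begin{enumerate}
\item[(a)] Along every trajectory, $\Lambda_b(\bc(\bx))$ is constant throughout block $b$ for all but $3\eta B$ blocks.
\item[(b)] If two trajectories have pilot cells $\bc_b$ and $\bc_b'$, then fewer than $\nu B$ blocks satisfy both $\bc_b-\bc_b'\notin\calG$ and $\Lambda_b(\bc_b)=\Lambda_b(\bc_b')$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\calD$ consist of all vectors $\pm(\bc(\bx+i\bu)-\bc(\bx))$ with $\bx\in\mathbb R^d$, $i\in[0:L]$ and $\bu\in\calU$. It is symmetric, contains $0$, and has at most $2^{d+1}(L+1)|\calU|$ elements. Its $j$-fold sumset $\calD_j$, with $\calD_0=\{0\}$, has at most $(j+1)^{|\calD|}$ elements. Since this growth is polynomial, there is a bounded $j\ge1$ with
\begin{align}
|\calD_{j-1}|\ge(1-\eta)|\calD_{j+1}|. \label{eq:folner}
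\end{align}
Put $\calG:=\calD_{2j}$. Give each pair $(b,\bc)$ an independent uniform rank in $[0,1]$ and an independent uniform color in $[J]$. Let $\Lambda_b(\bc)$ be the color of the lowest-ranked cell of $\bc+\calD_j$ in block $b$.

For every $\bc'\in\bc+\calD$ we have $\bc+\calD_{j-1}\subseteq\bc'+\calD_j\subseteq\bc+\calD_{j+1}$. Hence $\Lambda_b$ is constant on $\bc+\calD$ whenever the lowest-ranked cell of $\bc+\calD_{j+1}$ lies in $\bc+\calD_{j-1}$. By \eqref{eq:folner}, this has probability at least $1-\eta$. If instead $\bc-\bc'\notin\calG$, then $\bc+\calD_j$ and $\bc'+\calD_j$ are disjoint, and the two labels agree with probability $1/J$.

We define two kinds of bad events. For each sequence of pilot cells, the first kind is that $\Lambda_b$ is nonconstant on $\bc_b+\calD$ in more than $2\eta B$ blocks. Its probability is at most $e^{-2\eta^2B}$. For each pair of such sequences, the second kind is that (b) fails. Its probability is at most $2^BJ^{-\nu B}\le(2/e)^BM^{-d}$.

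Each bad event depends on $O(n)$ variables. By Lemma~\ref{lem:count}(c), each variable affects $\poly$ sequences, and there are at most $\poly M^d$ sequences in all. The sum in the local lemma is therefore at most
\begin{align}
\poly\big(e^{-2\eta^2B}+(2/e)^B\big)\to0.
\end{align}
So all bad events can be avoided. Part (a) follows because, in a block without reflections, the trajectory stays in the cells $\bc_b+\calD$.
\end{proof}

\subsection{Pilot Queries}

Labels may fail to separate cells whose difference lies in $\calG$. To separate these, extend $\phi$ to a tuple $\chi$ of phase maps of modulus $Q^2$. For each $\mathbf g\in\calG$ and each $j$ with $|g_j|\ge2$, add the map on coordinate $j$ with frequency $K=M/(2|g_j|)$. Then
\begin{align}
\bc(\bx)-\bc(\bx')\in\calG\ \text{ and }\ \chi(\bx)=\chi(\bx')\quad\Longrightarrow\quad\|\bx-\bx'\|<2/M. \label{eq:near}
\end{align}
Indeed, if the cell difference $\mathbf g$ had $|g_j|\ge2$, then $K|x_j-x_j'|$ would lie in $(1/4,3/4)$, and the corresponding phases would differ.

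The tuple $\chi$ takes a bounded number $H$ of values. The pilot query of block $b$ is $\{\bx:\chi(\bx)=\xi_b\}$. Its size is at most $a$ by Lemma~\ref{lem:tag}(a).

\begin{lemma}\label{lem:pilot}
The values $\xi_b$ can be chosen so that the following holds with probability $1-o(1)$, uniformly over the true configuration. If $\tilde\bs^k$ is a maximum likelihood configuration for the pilot responses, then, for every $t$, the trajectories $(\bs_t,\bv_t)$ and $(\tilde\bs_t,\bv_t)$ have equal values of $\chi$ at all but $k\eta B$ pilot times.
\end{lemma}

\begin{proof}
Suppose that two configurations violate the conclusion for some $t$. By Lemma~\ref{lem:tag}(b), at more than $\eta B$ pilot times the value of $\chi$ for target $t$ of the first differs from all $k$ values of the second. If the $\xi_b$ are independent and uniform, each such time gives different noiseless responses with probability at least $1/H$.

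There are only $\poly$ tuples of sequences of $\chi$. By Hoeffding's inequality and a union bound, some choice of the $\xi_b$ gives every violating pair at least $\eta B/(2H)$ different responses. There are also only $\poly$ noiseless pilot response vectors, so \eqref{eq:bhat} completes the proof.
\end{proof}

\subsection{Data Queries and Decoding}

Take an $(L,r,\eta)$ code for $W_a$ with words $f(\tau,\lambda)$ indexed by $\calT\times[J]$. It exists by \eqref{eq:M}. The $i$-th data query of block $b$ is
\begin{align}
\big\{\bx:\ \tau_b(\bx)\text{ is active and }f_i\big(\tau_b(\bx),\Lambda_b(\bc(\bx))\big)=1\big\}.
\end{align}
In a regular block all data queries have size at most $a$, so the decoder can simulate $W_a$ by adding noise. Replace the resulting randomized decoder by the one that returns its most probable answer. This at most doubles the error probability, to $2\eta$.

Decoding has three steps.
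\begin{enumerate}
\item Compute $\tilde\bs^k$ from the pilots. Let $\mathcal R_t$ be the set of blocks that are open for $t$ under $\tilde\bs^k$.
\item For $b\in\mathcal R_t$, run the decoder of the code for the number of targets active under $\tilde\bs^k$. Let $\hat\lambda_{t,b}$ be the decoded label that accompanies the estimated tag of target $t$. Choose it arbitrarily if there is no unique such label.
\item Define the \emph{discrepancy} of a trajectory $(\bs,\bv_t)$ as the sum of two counts. The first is the number of pilot times at which its value of $\chi$ differs from that of $(\tilde\bs_t,\bv_t)$. The second is the number of $b\in\mathcal R_t$ for which its pilot label differs from $\hat\lambda_{t,b}$. Output a point $\hat\bs_t$ of least discrepancy.
\end{enumerate}

\subsection{Final Steps}

Condition on pilot responses for which the conclusion of Lemma~\ref{lem:pilot} holds. Call a block \emph{clean} if it is regular, all $k$ labels are constant in it, and $\tilde\bs^k$ gives the correct pilot values of $\chi$. All but $O(\eta)B$ blocks are clean. In a clean block of $\mathcal R_t$, the noiseless data response is the OR of a known number $j\le r$ of words with distinct tags. The data noise is independent of the pilots and across blocks. Hence, with probability $1-o(1)$, at most $3\eta B$ of these blocks are decoded incorrectly.

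On this event $\bs_t$ has discrepancy $O(\eta)B$, and so does $\hat\bs_t$. Their trajectories therefore have equal values of $\chi$ at all but $O(\eta)B$ pilot times. By Lemma~\ref{lem:tag}(d), applied to $\tilde\bs^k$, they have equal pilot labels in at least $(\mu-O(\eta))B$ blocks. From these blocks, remove those with different values of $\chi$, those counted in Lemma~\ref{lem:label}(b), and those counted in Lemma~\ref{lem:tag}(b). At least $(\sqrt\eta-O(\eta))B>0$ blocks remain.

At the pilot time of a remaining block, the two headings are equal, and the locations are within $2/M$ by \eqref{eq:near}. The points $s+iv$ and $\hat s+iv$ in any coordinate are at most $1$ apart, so equal headings place them in one linear piece of $\mathrm{dist}(\cdot,2\bbZ)$. The distance between the locations thus equals $\|\hat\bs_t-\bs_t\|$. We have attained $\delta=2/M$, whose rate by \eqref{eq:M} is
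\begin{align}
\frac{k(\nu\log J-1)}{L+1}.
\end{align}
As $Q$ does not depend on $L$, this tends to $k\nu\sigma$ when $L\to\infty$. Letting $\eta\to0$, $q\to a$ and $\sigma\to\sigma_r(W_a)$ proves Theorem~\ref{th:red}.

\section{Proof of the Rate Bounds (Theorems~\ref{th:rate} and~\ref{th:conv})}\label{sec:rate}

Let $I(\pi)$ be the mutual information of a binary-input channel with $\mathrm{Bern}(\pi)$ input. Majani and Rumsey~\cite{mr} showed that, for finite output alphabets, capacity is attained at some $\pi^*\in[1/e,1-1/e]$. The same follows for general outputs, because $I(\pi)$ is the supremum over finite quantizations of the output. For $\pi\in(0,1)$ the ratio $w_z/w_\pi$ is bounded, so its logarithm has finite variance under $w_z$.

\subsection{Achievability in Theorem~\ref{th:rate}}

The lower bound in \eqref{eq:e} is Theorem~\ref{th:red} with $r=1$ and $a=1/k$. For \eqref{eq:low} we need the next lemma. It uses the conditional information tests familiar from average-error analyses~\cite{atia,zbh}, but it bounds their error for every set of words.

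\begin{lemma}\label{lem:inner}
Every binary-input channel $W$ of capacity $C$ satisfies $r\sigma_r(W)\ge(1-20r^2\sqrt C)\,C$ for all $r\ge1$.
\end{lemma}

\begin{proof}
Assume that the right side is positive. Define $p$ by $(1-p)^r=1-\pi^*$, and put $\pi_\ell:=1-(1-p)^\ell$. Then $\pi_\ell\in[1/(er),1-1/e]$ for $\ell\in[r]$. Send the OR of independent $\mathrm{Bern}(p)$ bits $X_1,\ldots,X_r$ through $W$. By independence and symmetry, the terms $I(X_t;Y|X^{t-1})$ are nondecreasing in $t$, and they sum to $C$. Summing the last $\ell$ terms gives
\begin{align}
(1-p)^{r-\ell}I(\pi_\ell)\ge\ell C/r. \label{eq:chain}
\end{align}

Fix $0<\sigma<(1-20r^2\sqrt C)C/r$, and draw $N=\lceil e^{\sigma L}\rceil$ words with independent $\mathrm{Bern}(p)$ entries. Let $z_i(S)$ be the OR of the $i$-th entries of the words indexed by $S$. Consider disjoint index sets $T,S,S'$ with $|S|=|S'|=\ell\ge1$ and $|T|+\ell\le r$, and put $E_T:=\{i:z_i(T)=0\}$. We require that
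\begin{enumerate}
\item[(i)] for $z\in\{0,1\}$, the number of $i\in E_T$ with $z_i(S)=z$ is at least its expectation minus $L\sqrt C$;
\item[(ii)] $\sum_{i\in E_T}(z_i(S)-\pi_\ell)(z_i(S')-\pi_\ell)\le L\sqrt C$.
\end{enumerate}
Each quantity is a sum of $L$ independent terms with range at most $1$, and the sum in (ii) has mean zero. Each requirement thus fails with probability at most $e^{-2CL}$. There are $O(N^{2r})$ requirements and $r\sigma<C$, so for large $L$ we can fix words that satisfy all of them.

Given the size $j$, the decoder accepts a $j$-set if, for each of its partitions $T\cup S$ with $|S|=\ell\ge1$,
\begin{align}
\imath(S|T):=\sum_{i\in E_T}\log\frac{w_{z_i(S)}(Y_i)}{w_{\pi_\ell}(Y_i)}\ge(1-8r\sqrt C)\frac{\ell CL}{r}. \label{eq:test}
\end{align}
The expectations in (i) are at least $L/(e^2r)$. For the true set, (i) and \eqref{eq:chain} therefore show that $\imath(S|T)$ has mean at least $(1-e^2r\sqrt C)\ell CL/r$. Its variance is $O(L)$ and $e^2<8$, so the true set is accepted with probability $1-o(1)$, uniformly.

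Now write the true set as $T\cup S$ and a wrong set as $T\cup S'$, with $T$ their intersection. Let $\kappa:=\int(w_1-w_0)^2/w_{\pi_\ell}$, so that $\kappa\le er\Delta\le4erC$ by \eqref{eq:delta}. Since $w_z=w_{\pi_\ell}+(z-\pi_\ell)(w_1-w_0)$, requirement (ii) gives
\begin{align}
\mathbb E\,e^{\imath(S'|T)}=\prod_{i\in E_T}\Big(1+\kappa(z_i(S)-\pi_\ell)(z_i(S')-\pi_\ell)\Big)\le\exp\big(11rC^{3/2}L\big).
\end{align}
By Markov's inequality, the wrong set passes \eqref{eq:test} with probability at most $\exp(-(1-19r^2\sqrt C)\ell CL/r)$. There are at most $2^rN^\ell$ wrong sets for each $\ell$, so the total probability tends to zero uniformly.
\end{proof}

To prove \eqref{eq:low}, assume that its right side is positive and put $r:=\lfloor C^{-3/14}\rfloor\ge2$. If $k\le r$, use Theorem~\ref{th:red} with $a=1$ and with $k$ in place of $r$, and then Lemma~\ref{lem:inner}. If $k>r$, take $a=(r-r^{2/3})/k$. Chebyshev's inequality gives $\Pr\{\Bin(k-1,a)\ge r\}\le r^{-1/3}$, so
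\begin{align}
\underline R\ge(1-r^{-1/3})^2\,r\sigma_r(W_a)\ge\big(1-2r^{-1/3}-20r^2\sqrt C\big)C\ge\big(1-23C^{1/14}\big)C.
\end{align}
For a query-dependent channel, define $r$ from $C_0$, apply Lemma~\ref{lem:inner} to $W_a$, and note that $a\to0$ as $k\to\infty$.

\subsection{Converse in Theorem~\ref{th:rate}}

This is the standard strong converse, and it applies to arbitrary known or unknown velocities. Give the decoder the outputs of $W_0$, from which it can simulate its observations, and take the uniform prior. For $W_0$ we have $\KL(w_z\|w_{\pi^*})=C_0$ for both inputs $z$. Hence, for each $\eta>0$, the likelihood ratio of the outputs against $w_{\pi^*}^{\otimes n}$ is at most $e^{n(C_0+\eta)}$ with probability $1-o(1)$. Any list of $k$ estimates is correct on a set of prior probability at most $k^k(2\delta)^{dk}$. Therefore
\begin{align}
1-\varepsilon\le o(1)+e^{n(C_0+\eta)}k^k(2\delta)^{dk},
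\end{align}
and $\overline R\le C_0$.

\subsection{Proof of Theorem~\ref{th:conv}}\label{sec:conv}

If $m<8D$, the claim follows from $\overline R\le C_0\le\log2$. Otherwise put $g:=\lfloor(m/2-1)/D\rfloor$, so that $g\ge m/(4D)$ and $Dg+1\le k/2$. Set aside $Dg+1$ of the targets with the common velocity, or any $Dg+1$ targets if the velocities are unknown. Call the other targets \emph{jammers}. There are at least $k/2$ of them.

Consider a procedure of resolution $\delta$, and let $N:=\lfloor(4\delta)^{-d}/8\rfloor$. We may assume $N\ge k^2$, since otherwise $\log(1/\delta)=O(1)$. Draw the unknown parameters of the jammers, and of $N$ \emph{candidates} for the targets set aside, independently and uniformly. Almost surely, every configuration formed by the jammers and $Dg+1$ distinct candidates has error probability at most $\varepsilon$.

If $m=k$ or the velocities are unknown, all these trajectories hit $\calA_i$ with the same probability. If $nv_+\to0$, each location is within total variation distance $dnv_+$ of uniform, so the probabilities agree up to $o(1)$. Define the \emph{word} of a candidate as the set of times at which it hits the query and no jammer does. For large $n$, its expected size is at most
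\begin{align}
n\Big(\max_p\,p(1-p)^{k/2}+o(1)\Big)\le n\Big(\frac{2}{ek}+o(1)\Big)\le\frac nk .
\end{align}

Call a candidate \emph{usable} if three conditions hold: its word has size at most $2n/k$; it starts more than $2\delta$ away from every other candidate and every jammer; and the jammers start pairwise more than $2\delta$ apart. This has probability at least $1/2-(N+k^2)(4\delta)^d\ge1/4$. Fix an outcome with the almost sure property above and with at least $N/4$ usable candidates. Discard the other candidates.

We now count small subsets, as in~\cite{furedi}. Let $\ell:=\lceil2n/(kg)\rceil$. Call a set of at most $\ell$ times \emph{rare} if it is contained in the words of fewer than $2k$ candidates. At most $2k(en/\ell)^\ell$ candidates have a word that contains a rare set. Suppose that
\begin{align}
N/4\ge2k(en/\ell)^\ell+D. \label{eq:many}
\end{align}
Then there are $D$ candidates whose words contain no rare set. Split each of their words into $g$ parts of size at most $\ell$, allowing empty parts. Since $Dg+D\le k$, we can cover the $Dg$ parts, one each, by the words of $Dg$ further distinct candidates.

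These $Dg$ candidates, the jammers, and any one of the first $D$ candidates form a configuration. All $D$ such configurations have the same noiseless responses. Any two of them together contain $k+1$ initial locations that are pairwise more than $2\delta$ apart, so no list of $k$ estimates is correct for both. Thus $D(1-\varepsilon)\le1$, contrary to the definition of $D$.

Hence \eqref{eq:many} fails, and $d\log(1/\delta)\le\ell\log(en/\ell)+O(1)$. Since $g\le k/4$, we obtain
\begin{align}
\overline R\le\frac2g\log\frac{ekg}{2}\le\frac{16D\log k}{m}.
\end{align}

\section{Conclusion}

With fixed non-adaptive queries and a worst-case prior, the difficulty of multiple target search depends on whether the targets move together. Stationary targets need a number of queries that is nearly quadratic in $k$. Slow targets with known, distinct speeds need only a linear number, and for very noisy query-independent channels they nearly attain capacity.

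Several questions remain. We have not determined the exact rate for a fixed channel; for noiseless answers it lies between $1/e$ and $1$ bit per query. When up to $m$ targets share a velocity, our bounds leave a gap between the orders $m^{-2}$ and $(\log k)/m$. Finally, our results take $n\to\infty$ for fixed $k$, and the constructions are existential. Explicit queries of moderate length would be needed for applications such as beam tracking.

\appendix[Proof for Unknown Velocities (Theorem~\ref{th:unk})]

Write $C=C_{1/k}$. We may assume $C>0$, and we have $C\le\log2<1$. Put
\begin{align}
M:=\Big\lfloor\exp\frac{nC}{1400\,dkm^2}\Big\rfloor,\qquad\delta:=\frac{2n+1}{M},\qquad\eta:=\frac1{42km}.
\end{align}

\emph{Shared cells.} For large $n$, two trajectories that share a cell at more than $\eta n$ times stay within $\delta$ throughout $[0:n]$. To see this, fix a coordinate. For one choice of sign, $(s\pm s')+i(v\pm v')$ is within $1/M$ of $2\bbZ$ at more than $\eta n/2$ times. Two of these times differ by some $h\le4/\eta$. Since $|h(v\pm v')|\le8v_+/\eta<1$, it follows that $|v\pm v'|\le2/M$. The same expression is then within $(2n+1)/M$ of $2\bbZ$ at all times, and this bounds the distance between the locations.

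\emph{Queries.} Let $Q$ be large. Let $\phi$ consist of the phase maps of modulus $Q$ and frequency $1/(2Qv_+)$ on all coordinates, together with the map of modulus $Q$ with $K=j=1$. At each time, independently make each value of $\phi$ active with probability $1/(2k)$, and mark each cell with probability $1/(m+1)$. The query consists of the active points in marked cells.

\emph{Private times.} Consider two spread configurations and one trajectory $t$ among their $2k$ trajectories. Its \emph{neighbors} are the others whose speeds are within $\theta v_+$ of its own. It has at most $m-1$ neighbors in its own configuration and at most $m$ in the other. A time is \emph{private} for $t$ if the active region has size at most $1/k$, $t$ is active, and all its non-neighbors are inactive.

Apply Lemma~\ref{lem:drift} with $h=1$ and $\beta_0=\theta/(2Q)$. At all but $8kn/Q$ times, the value of $\phi$ for $t$ differs from those of all its non-neighbors. At each such time, the last two conditions hold with probability at least $1/(2ek)$. By Chebyshev's inequality, the first condition fails with probability at most $k^2/Q$. For large $Q$, Hoeffding's inequality and Lemma~\ref{lem:count}(a) let us fix the active values so that, in every case, $t$ has at least $n/(6k)$ private times.

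\emph{Witness times.} Call $t$ \emph{unmatched} if no trajectory of the other configuration stays within $\delta$ of it throughout $[0:n]$. An unmatched $t$ has at least $n/(6k)-m\eta n=n/(7k)$ private times at which its cell differs from the cells of all its neighbors in the other configuration. Such a time is a \emph{witness} if the cell of $t$ is marked and those other cells are not. This happens with probability at least $1/(e(m+1))\ge1/(6m)$, independently over time.

By the Chernoff bound, there are fewer than $n/(84km)$ witnesses with probability at most $\exp(-n/(336km))$. By Lemma~\ref{lem:count}, the number of cases is at most
\begin{align}
\poly M^{2d(m+1)}\le\poly\exp\big(n/(350km)\big).
\end{align}
So we can fix the marks so that every unmatched trajectory has at least $n/(84km)$ witnesses.

At a witness for $t$, its configuration responds $1$, the other responds $0$, and the query has size at most $1/k$. A time is a witness for at most $m$ trajectories, because they must be neighbors within one configuration. If $\ell$ of the $2k$ trajectories are unmatched, the two response vectors therefore differ at no fewer than $\ell n/(84km^2)$ such queries.

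\emph{Decoding.} Output a spread configuration of maximum likelihood. Fix the true configuration. The cells of a matched rival trajectory are within $2n+2$ of those of some true trajectory in every coordinate. Given that true trajectory, they are determined by their residues modulo $P=4n+5$, which are phase maps of frequency $M/P$. By Lemma~\ref{lem:count}(a), a matched rival thus has only $\poly$ possible sequences of cells.

By Lemma~\ref{lem:count}(a) and (b), the rival configurations for which $\ell$ trajectories are unmatched produce at most $\poly M^{2d\ell}$ response vectors. An error requires $\ell\ge1$. By \eqref{eq:bhat}, its probability is at most
\begin{align}
\sum_{\ell=1}^{2k}\poly\exp\Big(\frac{\ell nC}{km^2}\Big(\frac{1}{700}-\frac1{168}\Big)\Big)\to0,
\end{align}
uniformly over all spread configurations. This proves Theorem~\ref{th:unk}.

\end{document}
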